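# Mining Multi-Class χ² Patterns from Class-Wise Closed Sets: Half the Threshold Suffices, and Is Necessary unless P = NP

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nijssen and Kok showed that in a database of $N$ examples every itemset with $\chi^2\ge\tau N$ is frequent in one of the $d$ classes, for explicit thresholds $\theta_i(\tau)$. They left open how these pattern sets can be condensed. With two classes it is enough to keep the frequent closed sets of each class. We determine how far this extends to any fixed $d\ge3$. Suppose that each class has at most $M$ closed sets at threshold $\theta_i(\sigma)$. If $\sigma\le\tau/2$, all correlated itemsets can be listed in time polynomial in the database, the output and $M$. Unless P = NP, no larger $\sigma$ achieves this for all class sizes. For $\sigma$ between $\tau/2$ and $\tau$ we find the correlation that can still be guaranteed, again optimal unless P = NP; it drops to zero at the original thresholds. Our run time grows as $M^{d-1}$, and this exponent is optimal under the Strong Exponential Time Hypothesis.

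## 1 Introduction

Patterns that correlate with a class label are useful as features and as descriptions, but a minimum correlation constraint is hard to search for directly. Nijssen and Kok [13] reduced this search to frequent pattern mining. They turn a threshold $\tau N$ on $\chi^2$ into one frequency threshold $\theta_i(\tau)$ for each of the $d$ classes. The classes can then be mined separately, and the correlated patterns are obtained by postprocessing. A pattern base built for a threshold $\sigma$ serves every query with $\tau\ge\sigma$.

The cost of this method is the number of frequent patterns, which may be exponential even when no pattern is correlated. The usual remedy is a condensed representation, and [13] ends by naming this as an open direction. For two classes the remedy works: it suffices to mine the frequent *closed* sets of each class [6, 8, 14].

In this paper we show that from three classes on, condensing the class-wise pattern bases costs a factor of exactly two in the threshold. Throughout, $d$ and the thresholds are fixed. Let $M$ be the largest number of closed sets that a class $i$ has at threshold $\theta_i(\sigma)$.

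- If $\sigma\le\tau/2$, all correlated itemsets can be listed by evaluating $O(M^{d-1})$ itemsets, plus one per item for each itemset in the output.
- If $\tau/2<\sigma\le\tau$ and some itemset has $\chi^2\ge\tau N$, then $O(M^{d-1})$ evaluations find an itemset with $\chi^2\ge\gamma N$, where
$$\frac{\gamma^2}{1-\gamma}=\frac{4\sigma(\tau-\sigma)}{1-\tau}.$$
For every $d\ge3$ and suitable class proportions, reaching any larger constant than $\gamma$ is NP-hard, even if $M=1$. At the thresholds of [13] we have $\gamma=0$.
- For given class proportions, each class has a critical frequency threshold that separates the tractable case from the NP-hard one. For $\tau\le1/2$, the thresholds of [13] are on the hard side already with six classes of equal size.
- Under the Strong Exponential Time Hypothesis (SETH), the exponent $d-1$ cannot be lowered for any fixed positive frequency thresholds.

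Section 2 fixes notation and recalls the case of two classes. Section 3 proves the guarantee for more classes, and Section 4 shows that its thresholds cannot be raised. Section 5 discusses earlier work. Section 6 gives the algorithm and the lower bound on its exponent, and Section 7 concludes. The longer proofs are in the Appendix.

## 2 Closing Patterns in ROC Space

A database $\mathcal D$ is a multiset of $N$ transactions, which are subsets of a set $I$ of items. It is divided into classes $\mathcal D_1,\dots,\mathcal D_d$ of sizes $n_i=p_iN>0$. The *frequency* $a_i(X)$ of an itemset $X$ is the fraction of $\mathcal D_i$ that contains $X$, and $\mathbf a(X)=(a_1(X),\dots,a_d(X))$ is its *stamp point*. With $m=m(\mathbf a)=\sum_ip_ia_i$, the normalized statistic is
$$\varphi(\mathbf a)=\frac{\chi^2(\mathbf a)}{N}=1-\frac{\sum_ip_ia_i(1-a_i)}{m(1-m)}.$$
We put $\varphi=0$ if $m\in\{0,1\}$, and write $\mathrm{Corr}(r)=\{X\subseteq I:\varphi(\mathbf a(X))\ge r\}$. The thresholds $\sigma,\tau,r$ are rational constants in $(0,1)$. Our task is to list $\mathrm{Corr}(\tau)$.

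Let $\mathbf b(i)$ be the $i$th unit vector. On the $i$th axis we have $\varphi(a_i\mathbf b(i))=(1-p_i)a_i/(1-p_ia_i)$. This increases with $a_i$ and equals $\sigma$ at
$$\theta_i(\sigma)=\frac{\sigma}{1-p_i+p_i\sigma}\in(\sigma,1).$$
The main result of [13] is that every $X\in\mathrm{Corr}(\tau)$ has $a_i(X)\ge\theta_i(\tau)$ for some $i$.

If $a_i(X)>0$, the *closure* $\mathrm{cl}_i(X)$ is the intersection of the transactions of $\mathcal D_i$ that contain $X$. All sets between $X$ and $\mathrm{cl}_i(X)$ have the same frequency in class $i$. Given rational thresholds $s_1,\dots,s_d\in(0,1]$, the *closed pattern base* consists of the families
$$\mathcal C_i=\{X: a_i(X)\ge s_i,\ X=\mathrm{cl}_i(X)\},$$
and we put $M=\max_i|\mathcal C_i|$. The base is *built for $\sigma$* if $s_i=\theta_i(\sigma)$ for all $i$.

Closing a pattern in one class can lower its frequency in the others. To follow the effect on $\chi^2$ we use the quadratic function
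$$Q_r(\mathbf a)=m(1-m)(\varphi(\mathbf a)-r)=\sum_ip_ia_i(a_i-r)-(1-r)m^2. \tag{1}$$
For $0<m<1$, the condition $\varphi\ge r$ is equivalent to $Q_r\ge0$. With $t=t(\mathbf a)=\tau/2+(1-\tau)m$, expanding (1) gives
$$Q_\tau(\mathbf a+\mathbf h)=Q_\tau(\mathbf a)+2\sum_ip_i(a_i-t)h_i+R,\qquad 0\le R\le\sum_ip_ih_i^2, \tag{2}$$
where $R=\sum_ip_ih_i^2-(1-\tau)(\sum_ip_ih_i)^2$. We call class $i$ *rising* at $\mathbf a$ if $a_i>t$, and *falling* if $a_i<t$.

**Lemma 1.** *If $\varphi(\mathbf a)\ge\tau$, then some class is rising and some class is falling. Lowering the coordinates of classes that are not rising preserves $\varphi\ge\tau$.*

*Proof.* The first claim follows from the identities
$$\sum_ip_ia_i(a_i-t)=Q_\tau(\mathbf a)+\frac{\tau m}2>0,\qquad\sum_ip_i(1-a_i)(t-a_i)=Q_\tau(\mathbf a)+\frac{\tau(1-m)}2>0.$$
By (2), the lowering does not decrease $Q_\tau$. It keeps $m$ in $(0,1)$, because a rising coordinate is positive and is left unchanged. □

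Now let $d=2$ and $X\in\mathrm{Corr}(\tau)$, with class 1 rising and class 2 falling, say. Lowering $a_2$ to zero shows that $a_1(X)\ge\theta_1(\tau)$. Passing from $X$ to $\mathrm{cl}_1(X)$ only lowers $a_2$. So $\mathrm{cl}_1(X)$ is correlated and belongs to the base built for $\tau$. With two classes, the original thresholds can be kept.

## 3 Three or More Classes

This argument fails for three classes. Consider the following database, with $\tau=0.4$.

| Class | Size | Transactions |
|---|---|---|
| 1 | 1 | $\{x,y\}$ |
| 2 | 20 | 4 times $\{x,y\}$, 4 times $\{x\}$, 12 times $\emptyset$ |
| 3 | 79 | 79 times $\emptyset$ |

The itemset $\{x\}$ is correlated, as $\varphi(1,0.4,0)\approx0.414$. It is frequent only in class 1, since $\theta_2(0.4)\approx0.455$. Its closure in that class is $\{x,y\}$, and $\varphi(1,0.2,0)\approx0.326$. The base built for $\tau$ holds only $\{x,y\}$ and $\emptyset$, and neither is correlated.

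Equation (1) shows the cause. A rare class contributes about $p_ia_i(a_i-\tau)$ to $Q_\tau$ when $m$ is small. This term becomes positive at $a_i=\tau$, which gives the threshold of [13]. But it starts to increase at $a_i=\tau/2$, and from there on it hurts to lose examples of the class.

For $\sigma\le\tau/2$ we define $\gamma(\sigma,\tau)=\tau$. For $\tau/2<\sigma\le\tau$ we define $\gamma=\gamma(\sigma,\tau)\in[0,\tau)$ by
$$\frac{\gamma^2}{1-\gamma}=\frac{4\sigma(\tau-\sigma)}{1-\tau}. \tag{3}$$
The following bound holds for all $d$ and all class sizes.

**Theorem 1.** *Let $\sigma<\tau$, $\gamma=\gamma(\sigma,\tau)$ and $\varphi(\mathbf a)\ge\tau$. Let $\mathbf a'\ge\mathbf 0$ be obtained from $\mathbf a$ by lowering any of the coordinates with $a_i<\theta_i(\sigma)$. Then*
$$\frac{Q_\gamma(\mathbf a')}{1-\gamma}\ge\frac{Q_\tau(\mathbf a)}{1-\tau}\qquad\text{and}\qquad\varphi(\mathbf a')\ge\gamma.$$

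*Proof.* See Appendix.

For $c=\sigma/\tau\ge1/2$, equation (3) gives $\gamma/\tau\ge2\sqrt{c(1-c)}$, with equality in the limit $\tau\to0$. For example, $\sigma=0.8\tau$ retains 80% of the correlation threshold, and $\sigma=0.9\tau$ retains 60%.

**Definition 1.** A *seed* is an intersection $\bigcap_{i\in K}C_i$, where $K$ is a non-empty proper subset of the classes and $C_i\in\mathcal C_i$. An itemset $X$ is *reachable at level $r$* if there is a seed $Y\supseteq X$ such that every $Z$ with $X\subseteq Z\subseteq Y$ lies in $\mathrm{Corr}(r)$.

A seed is specified by one omitted class and at most one closed set from each other class. Hence there are at most $d(M+1)^{d-1}$ seeds.

**Theorem 2.** *If the base is built for $\sigma<\tau$, then every $X\in\mathrm{Corr}(\tau)$ is reachable at level $\gamma(\sigma,\tau)$.*

*Proof.* The set $K=\{i:a_i(X)\ge\theta_i(\sigma)\}$ is non-empty by [13]. Suppose first that it does not contain all classes, and let $Y=\bigcap_{i\in K}\mathrm{cl}_i(X)$. A set between $X$ and $Y$ has the frequencies of $X$ on $K$, and no higher ones elsewhere, so Theorem 1 applies. If $K$ contains all classes, remove a falling class from it, define $Y$ in the same way, and apply Lemma 1. □

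In particular, for $\sigma\le\tau/2$ every maximal correlated itemset is a seed.

## 4 Choosing Thresholds for Closed Sets

Seeds are only one way to use a closed pattern base. We now show that no algorithm can guarantee more than they do, even with full access to the database.

**Theorem 3.** *Let $\tau/2<\sigma\le\tau$ and $\gamma(\sigma,\tau)<r\le\tau$. For every $d\ge3$ there are class proportions for which it is NP-hard to distinguish*
$$\mathrm{Corr}(\tau)\ne\emptyset\qquad\text{from}\qquad\mathrm{Corr}(r)=\emptyset,$$
*even if the base built for $\sigma$ has $M=1$. For all sufficiently large $d$, depending on $\sigma,\tau,r$, the classes can be of equal size.*

*Proof.* See Appendix.

The theorem is not specific to closed sets. In each class of the hard instances, either all itemsets have frequency 1 or only $\emptyset$ is frequent. Representations by free, maximal or non-derivable itemsets therefore also have only $O(|I|)$ members per class, and the same hardness applies to them.

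Theorem 3 chooses the class proportions. When these are given, somewhat higher thresholds may be safe. The exact limit for class $i$ is the lowest frequency at which it can rise at a correlated point:
$$\xi_i=\inf\{a_i:\ \mathbf a\in[0,1]^d,\ \varphi(\mathbf a)\ge\tau,\ a_i>t(\mathbf a)\}.$$

**Theorem 4.** *Fix $d\ge2$, the class proportions, $\tau$, and thresholds $s_1,\dots,s_d$. Then $\theta_i(\tau/2)\le\xi_i\le\theta_i(\tau)$ for all $i$, and the following holds.*

1. *If $s_i\le\xi_i$ for all $i$, every $X\in\mathrm{Corr}(\tau)$ is reachable at level $\tau$.*
2. *If $s_i>\xi_i$ for some $i$, deciding whether $\mathrm{Corr}(\tau)\neq\emptyset$ is NP-hard, even if $M\le2$.*

*Proof.* At $\theta_i(\tau)\mathbf b(i)$ some class is rising, and it can only be class $i$. This gives $\xi_i\le\theta_i(\tau)$. Next let $\varphi(\mathbf a)\ge\tau$ and $a_i<\theta_i(\tau/2)$. By Theorem 1, lowering $a_i$ does not decrease $Q_\tau$, so by (2) class $i$ is not rising. This gives $\xi_i\ge\theta_i(\tau/2)$.

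For the first claim, let $K$ be the set of classes rising at $\mathbf a(X)$. They satisfy $a_i(X)\ge\xi_i\ge s_i$. By Lemma 1, $\bigcap_{i\in K}\mathrm{cl}_i(X)$ is a seed with the required property. The second claim is proved in the Appendix. □

As an example, take $d\ge6$ classes of equal size and $\tau\le1/2$. Let $x=\tau(1/2+3/d)\le\tau$ and $\mathbf a=(x,2\tau,0,\dots,0)$. Then
$$d\,Q_\tau(\mathbf a)\ge-\frac{\tau^2}4+2\tau^2-\frac{9\tau^2}d>0,\qquad t(\mathbf a)<\frac\tau2+\frac{3\tau}d=x.$$
Hence $\tau/2<\xi_i\le\tau(1/2+3/d)<\theta_i(\tau)$. The thresholds of [13] are thus too high for six equal classes, and the required reduction tends to a factor of two as $d$ grows.

## 5 Related work

Morishita and Sese [11] introduced pruning by convexity for $\chi^2$, and showed that finding the best itemset is NP-hard. Nijssen and Kok [13] expressed this pruning by frequency thresholds and extended it to $d$ classes. Nijssen, Guns and De Raedt [12] later gave stronger bounds for two classes. These results do not bound the work in terms of a condensed pattern base. Plain NP-hardness does not exclude such a bound either, since it already holds for two classes.

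The idea of closing a pattern in one class is not ours. Soulet et al. [14] used it for emerging patterns. Garriga, Kralj and Lavrač [6] showed that the itemsets relevant for a target class are found among those closed on the positive examples. Grosskreutz and Paurat [8] search this reduced space, and Grosskreutz [7] lists the relevant patterns in output-polynomial time. The argument at the end of Section 2 restates the principle of this work for $\chi^2$. The work contrasts one class with the rest, and the example of Section 3 shows that its principle does not carry over to the $d$-class statistic.

One can instead use the closed sets of the whole database, as Li, Liu and Wong do [9]. This preserves all stamp points, but the base can be exponentially larger (see Section 6). It is known that these sets are intersections of closed sets of the parts [10]. That fact gives a bound of order $M^d$ only if the classes are mined with no frequency threshold at all. Our contribution is to find the thresholds that suffice, the loss above them, and the matching lower bounds.

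Lemma 1 is a tangent plane argument of the kind long used for optimal splits in decision trees [1]. Our reductions start from Feldman's hardness theorem for monomials [3, 4] and from the bound of Cygan et al. for Hitting Set [2].

## 6 An Algorithm and its Optimality

Figure 1 turns reachability into a mining algorithm.

> 1. Mine the frequent closed sets $\mathcal C_i$ of each class;
> 2. Evaluate all seeds, and keep those with $\varphi\ge r$;
> 3. For each kept set, once, evaluate the sets obtained by deleting one item, and keep those with $\varphi\ge r$;
> 4. When all kept sets have been processed, output those with $\varphi\ge\tau$.

**Fig. 1.** Listing $\mathrm{Corr}(\tau)$ from a closed pattern base, for a level $r\le\tau$.

**Theorem 5.** *Fix $d\ge3$, $\sigma\le\tau$ and $r\le\tau$, and let the base be built for $\sigma$.*

1. *If $r\le\gamma(\sigma,\tau)$, the algorithm lists $\mathrm{Corr}(\tau)$. After step 1 it evaluates at most $d(M+1)^{d-1}+|I|\cdot|\mathrm{Corr}(r)|$ itemsets. Its run time is polynomial in the size of the database, $M$ and $|\mathrm{Corr}(r)|$.*
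2. *If $r>\gamma(\sigma,\tau)$ and P ≠ NP, no algorithm lists $\mathrm{Corr}(\tau)$ for all $d$-class databases in time polynomial in these quantities.*

*Proof.* In the first case $\sigma<\tau$, since $r>0$. By Theorem 2, each $X\in\mathrm{Corr}(\tau)$ is reachable at level $r$ from some seed $Y$. Deleting the items of $Y\setminus X$ one at a time stays within $\mathrm{Corr}(r)$, so $X$ is found. Only members of $\mathrm{Corr}(r)$ are processed in step 3, which gives the count. Step 1 takes polynomial time per closed set [15].

In the second case, run the supposed algorithm on an instance of Theorem 3, for the time it is allowed when $M=1$ and $\mathrm{Corr}(r)=\emptyset$. If $\mathrm{Corr}(r)=\emptyset$, it halts with empty output. If $\mathrm{Corr}(\tau)\neq\emptyset$, it does not. This separates the two cases in polynomial time. □

For $r=\tau$, the condition $r\le\gamma(\sigma,\tau)$ reads $\sigma\le\tau/2$. By Theorem 4, the bound in the first case also holds for $r=\tau$ and any thresholds $s_i\le\xi_i$.

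The saving over [13] can be exponential. Let $\sigma=\tau/2$ and $p_1<\sigma\tau/2$, and let class 1 consist of copies of $I$. In every other class, let a fraction $\sigma/2$ of the transactions equal $I$, spread a fraction $\sigma/2$ evenly over the sets $I\setminus\{v\}$, and leave the rest empty. All $2^{|I|}$ itemsets are frequent in class 1 and closed in $\mathcal D$. A non-empty itemset has the same frequency $x\in[\sigma/2,\sigma]$ in all other classes, so $\varphi=p_1(1-x)/m\le2p_1/\sigma<\tau$. As $M=1$, steps 2 and 3 evaluate a constant number of itemsets. On other databases, halving the threshold may cost more than closing saves.

It remains to ask whether the number of seeds can be avoided.

**Theorem 6.** *Fix $d\ge3$, any class proportions, $\tau$, and any positive thresholds $s_1,\dots,s_d$.*

1. *For arbitrarily large $\mu$ there are databases with $M\le\mu$ in which $\mathrm{Corr}(\tau)$ has $\Omega(\mu^{d-1}/\sqrt{\log\mu})$ maximal members.*
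2. *Under SETH, there is no $\varepsilon>0$ for which $\mathrm{Corr}(\tau)\ne\emptyset$ can be decided in time $M^{d-1-\varepsilon}$ times a polynomial in the size of the database.*

*Proof.* See Appendix.

## 7 Conclusions

A base of frequent patterns built for $\sigma$ answers all $\chi^2$ queries with $\tau\ge\sigma$. We showed that its class-wise closed sets answer those with $\tau\ge2\sigma$, and that for three or more classes this range cannot be extended in general unless P = NP. Under SETH, the exponential dependence on $d$ that Nijssen and Kok removed from the prune test returns in the postprocessing, as $M^{d-1}$.

These are worst-case results, and we have not evaluated the algorithm on real data. We also leave open the analogue of (3) for information gain, and whether approximate answers allow a smaller exponent than $d-1$.

## A Proofs

*Proof. (Theorem 1)* Let $L=\{i:a_i<\theta_i(\sigma)\}$, and put
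$$y_i=p_ia_i,\qquad B=\sum_{i\notin L}p_ia_i,\qquad G=\sum_{i\notin L}p_ia_i(1-a_i).$$
Substituting $m=B+\sum_{i\in L}y_i$ in $Q_r=(1-r)m(1-m)-\sum_ip_ia_i(1-a_i)$ gives
$$\frac{Q_r(\mathbf a)}{1-r}=B(1-B)-\frac G{1-r}-2\sum_{\substack{i,j\in L\\ i<j}}y_iy_j-\sum_{i\in L}\bigl(2By_i+f_{r,i}(y_i)\bigr), \tag{4}$$
where $f_{r,i}(y)=y(1-y/p_i)/(1-r)-y(1-y)$. The same identity holds for $\mathbf a'$, with the same $B$ and $G$ and with $y_i'=p_ia_i'\le y_i$.

Fix $i\in L$ and drop the index. Put $\kappa=(1-p)/p$, $z=y/(1-y)$ and $w=\kappa z$, and define $z'$ and $w'$ likewise from $y'$. Then
$$f_r(y)=\frac{ry(1-y)-\kappa y^2}{1-r}=\frac{(1-y)^2}{\kappa}\,q_r(w),\qquad q_r(w)=\frac{w(r-w)}{1-r}.$$
The number $w$ equals $\varphi(a_i\mathbf b(i))$, so $0\le w'\le w<\sigma$. In particular $f_\tau(y)\ge0$, with strict inequality if $y>0$. We claim that
$$q_\gamma(w')\le q_\tau(w). \tag{5}$$
If $w\le\tau/2$, then $q_\gamma(w')\le q_\tau(w')\le q_\tau(w)$, because $q_r(w')$ is non-decreasing in $r$ and $q_\tau$ increases on $[0,\tau/2]$. If $\tau/2<w<\sigma$, then (3) gives
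$$q_\gamma(w')\le\frac{\gamma^2}{4(1-\gamma)}=q_\tau(\sigma)\le q_\tau(w).$$

For $r=\tau$, the left side of (4) and all subtracted terms are non-negative. If $B$ were zero, some $y_j$ with $j\in L$ would be positive, and the right side would be negative. So $B>0$. Dropping all subtracted terms except that of our index gives
$$0\le f_\tau(y)\le B(1-B)-2By<B(1-2y).$$
Hence $y<1/2$ and $z'\le z<1$, and $\beta=f_\tau(y)/(1-2y)$ satisfies $0\le\beta<B$. Using $1-2y=(1-y)^2(1-z^2)$, inequality (5) and $q_\tau(w)\ge0$, we obtain
$$\frac{f_\gamma(y')}{1-2y'}=\frac{q_\gamma(w')}{\kappa(1-z'^2)}\le\frac{q_\tau(w)}{\kappa(1-z^2)}=\beta.$$
Therefore
$$2By'+f_\gamma(y')\le\beta+2(B-\beta)y'\le\beta+2(B-\beta)y=2By+f_\tau(y).$$

This holds for every $i\in L$. Also $y_i'y_j'\le y_iy_j$ and $G/(1-\gamma)\le G/(1-\tau)$. So no subtracted term in (4) grows when $(\tau,\mathbf a)$ is replaced by $(\gamma,\mathbf a')$, which proves the first inequality. The second follows because $0<B\le m(\mathbf a')\le m(\mathbf a)<1$. □

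For Theorem 3 we use the following result of Feldman [3, 4], in the form stated in Section 1 of [5]. For every $\varepsilon>0$, given labeled Boolean examples, it is NP-hard to distinguish whether some monomial agrees with a fraction at least $1-\varepsilon$ of them, or every monomial agrees with a fraction at most $1/2+\varepsilon$. We first restate it for itemsets.

**Lemma 2.** *Let $0<\eta<1$. Given two non-empty multisets $\mathcal P,\mathcal N$ of transactions, with frequency functions $u$ and $v$, it is NP-hard to distinguish:*

- *(yes) some itemset has $u\ge1-\eta$ and $v\le\eta$;*
- *(no) every itemset has $u\le v+\eta$.*

*Proof.* Take the literals as items, and let $\mathcal P$ and $\mathcal N$ be the positive and negative examples. Itemsets are then monomials, except for contradictory itemsets, which cover nothing. With $k$ variables these change the best agreement by at most $2^{-k}$, since some monomial of length $k$ covers at most that fraction of the examples. Instances with bounded $k$ are easy, so the cited result holds for itemsets. We apply it with $\varepsilon=\eta/4$.

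Let $\pi$ be the fraction of positive examples. If $|\pi-1/2|>\varepsilon$, the empty itemset or a contradictory one has agreement above $1/2+\varepsilon$, and we output a fixed yes-instance. Otherwise $\pi\in[1/4,3/4]$, and the agreement of an itemset is
$$\pi u+(1-\pi)(1-v)=\tfrac12+\tfrac12(u-v)+(\pi-\tfrac12)(u+v-1).$$
Agreement at least $1-\varepsilon$ implies $1-u\le4\varepsilon$ and $v\le4\varepsilon$. Agreement at most $1/2+\varepsilon$ implies $u-v\le4\varepsilon$. □

*Proof. (Theorem 3)* As $r>\gamma$, equation (3) lets us choose positive integers $k_1,k_2$ such that $\alpha=k_1/k_2$ satisfies
$$\frac{\sigma(\tau-\sigma)}{1-\tau}<\alpha<\frac{r^2}{4(1-r)}.$$
Choose $\eta\in(0,1)$ so small that
$$\alpha(1-\tau)-\sigma(\tau-\sigma)>(2+\tau/r)\eta,\qquad r^2/4-\alpha(1-r)>2\eta, \tag{6}$$
and take an instance of Lemma 2. For large $d$, put $\delta=k_2/d$ and $\lambda=\delta/\bigl(r(1-(1+\alpha)\delta)\bigr)$; we may assume $0<\lambda\le\sigma$. We build $d$ classes of equal size, of three types.

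1. There are $k_1$ classes consisting of copies of $I$.
2. There are $k_2$ classes in which a fraction $r/2$ of the transactions equal $I$, a fraction $\sigma-r/2$ form copies of $\mathcal P$, and the rest are empty.
3. In each remaining class, a fraction $\lambda$ of the transactions form copies of $\mathcal N$, and the rest are empty.

A constant multiple of $|\mathcal P||\mathcal N|$ serves as the class size. A non-empty itemset has frequencies
$$1,\qquad x=r/2+(\sigma-r/2)u,\qquad\lambda v$$
in the three types. The last two are at most $\sigma<\theta_i(\sigma)$. So the only frequent closed set is $I$ in type 1, and $\emptyset$ in types 2 and 3. Thus $M=1$.

For a non-empty itemset we have $m=\delta(\alpha+x+v/r)$. For $\ell\in\{r,\tau\}$, equation (1) gives
$$Q_\ell/\delta=\alpha(1-\ell)-x(\ell-x)-\ell v/r+\omega,$$
where $\omega=\lambda v^2/r-(1-\ell)\delta(\alpha+x+v/r)^2$. There is a $d_0$, independent of the instance, such that $|\omega|\le\eta$ for all $d\ge d_0$.

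In a yes-instance, the promised itemset is non-empty because $v<1$, and it has $\sigma-\eta\le x\le\sigma$. The function $x(\tau-x)$ has slope at most 1 in absolute value on $[0,\tau]$. By (6),
$$Q_\tau/\delta\ge\alpha(1-\tau)-\sigma(\tau-\sigma)-\eta-\tau\eta/r-\eta>0,$$
so $\mathrm{Corr}(\tau)\neq\emptyset$.

In a no-instance, every non-empty itemset has $(x-r/2)^2\le u\le v+\eta$. By (6),
$$Q_r/\delta=\alpha(1-r)-r^2/4+(x-r/2)^2-v+\omega<0.$$
The empty itemset has $\varphi=0$, so $\mathrm{Corr}(r)=\emptyset$.

For $3\le d<d_0$, build the instance for $d_0$ and merge classes of the same type until $d$ remain. This changes neither the frequencies nor $Q_\ell$, and $\theta_i(\sigma)>\sigma$ holds for every class size. □

The remaining proofs share one construction. A *hitting set* of a hypergraph $(V,E)$ is a subset of $V$ that meets every edge. We assume $E\ne\emptyset$.

**Lemma 3.** *Fix the class proportions, $\tau$, $\varepsilon>0$, a non-empty set $K$ of classes, and a class $j\notin K$. Fix a rational point $\mathbf a\in[0,1)^d$ with $Q_\tau(\mathbf a)=0$, $a_j=0$, and $a_i=\alpha>t(\mathbf a)$ for all $i\in K$. Given $(V,E)$, an integer $1\le k\le|V|$ and a partition $(V_i)_{i\in K}$ of $V$, we can build in polynomial time a database with these class proportions and item set $V$ such that:*

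1. *$\mathrm{Corr}(\tau)$ consists of the hitting sets of size at most $k$;*
2. *every non-empty $X$ has $|a_i(X)-a_i|<\varepsilon$ for all $i$;*
3. *a class $i\in K$ has at most $2^{|V_i|}+1$ closed sets, and a class outside $K\cup\{j\}$ has at most two.*

*Proof.* Write $t=t(\mathbf a)$ and $g=\alpha-t>0$, and let $W=\lceil g(k+1)/t\rceil$. Choose integers $k_i\ge0$ with $\sum_{i\in K}k_i=k$. Let $N=C(|V|+W|E|)^2$, where $C$ is a large constant that makes all $n_i$ and $n_ia_i$ integers. The classes are as follows.

- A class $i\in K$ contains $V\setminus\{v\}$ for each $v\in V_i$, and $n_i\alpha+k_i-|V_i|$ copies of $V$.
- Class $j$ contains $W$ copies of $V\setminus e$ for each $e\in E$.
- Any other class $i$ contains $n_ia_i$ copies of $V$.

Each class is filled to size $n_i$ with empty transactions, which is possible for large $C$. The third claim is immediate.

Let $X\ne\emptyset$ miss $e(X)$ edges, and put $\Delta_i=n_i(a_i(X)-a_i)$. Then $\Delta_i=k_i-|X\cap V_i|$ for $i\in K$, $\Delta_j=We(X)$, and $\Delta_i=0$ otherwise. All $|\Delta_i|$ are at most $|V|+W|E|$. For large $C$ this gives the second claim, $0<m(\mathbf a(X))<1$, and $\sum_i\Delta_i^2/n_i<g$. By (2),
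$$N\,Q_\tau(\mathbf a(X))=2g(k-|X|)-2tWe(X)+R',\qquad0\le R'<g.$$
As $tW\ge g(k+1)$, this is non-negative exactly when $e(X)=0$ and $|X|\le k$. The empty set is neither correlated nor a hitting set. □

*Proof. (Theorem 4, second claim)* Let $s_i>\xi_i$. We find a rational $\mathbf a\in[0,1)^d$ and a class $j\ne i$ with
$$Q_\tau(\mathbf a)=0,\qquad a_j=0,\qquad t(\mathbf a)<a_i<s_i. \tag{7}$$
If $s_i>\theta_i(\tau)$, take $\mathbf a=\theta_i(\tau)\mathbf b(i)$.

Otherwise start from a point with $\varphi(\mathbf a)\ge\tau$ and $t(\mathbf a)<a_i<s_i\le\theta_i(\tau)$. By Lemma 1 it has a falling class $j$. Set $a_j$ to zero and raise $a_i$ slightly. Now $Q_\tau>0$ by (2). We still have $t<a_i<s_i$, because $t$ grows more slowly than $a_i$. Multiply all coordinates other than $a_i$ by $\lambda\in[0,1]$, which does not increase $t$. At $\lambda=0$ we have $Q_\tau<0$, since $0<a_i<\theta_i(\tau)$. So some $\lambda\in(0,1)$ gives a point of $[0,1)^d$ satisfying (7).

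To make this point rational, consider the map
$$\mathbf c\mapsto\frac{\tau\,m(\mathbf c)}{\sum_lp_lc_l^2-(1-\tau)m(\mathbf c)^2}\;\mathbf c$$
on non-zero vectors $\mathbf c\ge\mathbf 0$. It is continuous, fixes our point, and sends rational vectors to rational zeros of $Q_\tau$. Applying it to a sufficiently close rational $\mathbf c$ with $c_j=0$ gives the point we need.

Now use Lemma 3 with $K=\{i\}$ and $\varepsilon=\min(s_i-a_i,s_j)$. No non-empty itemset is frequent in class $i$ or class $j$, so $M\le2$. Moreover $\mathrm{Corr}(\tau)\ne\emptyset$ exactly when there is a hitting set of size at most $k$, which is NP-hard to decide. □

*Proof. (Theorem 6)* Let $\alpha=\tau/(p_d+\tau(1-p_d))\in(0,1)$ and $\mathbf a=(\alpha,\dots,\alpha,0)$. Then $Q_\tau(\mathbf a)=0$ by (1), and $\alpha>t(\mathbf a)$ by Lemma 1. Apply Lemma 3 with $K=\{1,\dots,d-1\}$, $j=d$, $\varepsilon=s_d$, and a partition of $V$ that is as even as possible. Only $\emptyset$ is frequent in class $d$, so
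$$M\le\mu:=2^{\lceil|V|/(d-1)\rceil}+1.$$

For the first claim, take $E=\{V\}$ and $k=\lfloor|V|/2\rfloor$. The maximal correlated itemsets are the $k$-subsets of $V$. Their number is $\Omega(2^{|V|}/\sqrt{|V|})=\Omega(\mu^{d-1}/\sqrt{\log\mu})$.

For the second claim, we use the theorem of Cygan et al. [2]: under SETH, there is no $c<1$ for which the existence of a hitting set of size at most $k$ can be decided in time $2^{c|V|}$ times a polynomial in the input size. An algorithm with exponent $d-1-\varepsilon$, where we may assume $\varepsilon<1$, would achieve this with $c=1-\varepsilon/(d-1)$. □
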